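# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF SINGLE-SAMPLE MODEL-BASED ANNEALING ON SMOOTH OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-time-scale model-based annealing random search (TS-MARS) updates a normal sampling model from one candidate solution per iteration. We determine the limits of this model under logarithmic cooling, for generic smooth objectives that exceed an explicit level and lie below it on the boundary of the feasible region. The answer depends on the ratio $\rho>0$ of the cooling rate to the learning rate. A suboptimal local maximizer above that level traps the search with positive probability if $\rho$ is below an explicit constant, and with probability zero if $\rho$ is above it. This holds for full covariance models, and for diagonal models when the Hessians at critical points are diagonal. For either model, convergence on all such objectives holds exactly when $\rho\ge1$. The choice $\rho=1$ gives mean squared error $(\log k)^{-1+o(1)}$, and no method that samples from normal laws and converges on this class has a better exponent. We also show that the published convergence conditions for TS-MARS are insufficient, and give replacements that require no continuity.

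## 1 INTRODUCTION

Let $\mathbb X\subset\mathbb R^d$ be a compact box with nonempty interior, and let $H:\mathbb X\to\mathbb R$ be bounded and measurable. The task is to find

$$x^*=\arg\max_{x\in\mathbb X}H(x),$$

assumed unique, from evaluations of $H$ and a known bound $H^*\ge H(x^*)$.

Model-based methods approach this task by adapting a sampling distribution. They include the cross-entropy method (Rubinstein and Kroese 2004), model reference adaptive search (Hu, Fu, and Marcus 2007), and model-based annealing random search (Hu and Hu 2011). Their updates involve a ratio of expectations, whose sample version is biased, so convergence proofs usually let the population grow. Averaging over past samples (Hu, Zhou, and Fan 2014) and additional time scales (Joseph and Bhatnagar 2016, Zhou and Bhatnagar 2018, Zhang and Hu 2019) have been used to avoid this growth.

Zhang and Hu (2017) proposed a particularly economical scheme, TS-MARS. It draws one candidate per iteration from its own normal model and uses neither likelihood ratios nor a separate exploration distribution. They stated that the model converges to a point mass at $x^*$ when its three step sizes are suitably ordered. We ask exactly when such a search finds the global optimum.

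For simulated annealing, the corresponding question was answered by Hajek (1988); see Holley, Kusuoka, and Stroock (1989) for continuous spaces. There the temperature must fall slowly enough, and the critical constant is the depth of the deepest suboptimal well. Conditions on gains are also known for the discrete cross-entropy method (Costa, Jones, and Kroese 2007) and for the two-armed bandit algorithm (Lamberton, Pagès, and Tarrès 2004). We know of no counterpart of Hajek's constant for a continuous model that learns its own covariance.

Our main result, Theorem 3, supplies one. Suppose that the temperature is $T_k\sim\tau/\log k$, that the fast gain is $k^{-b+o(1)}$, and that the cooling rate divided by the learning rate of the model tends to $\rho>0$. Put $\ell=H^*-(1-b)\tau$. For a nondegenerate local maximizer $y\ne x^*$, let $h_y=-\nabla^2H(y)$ and

$$q_y(x)=\tfrac12(x-y)^Th_y(x-y),\qquad \rho(y)=\inf_{x:\,H(x)>H(y)}\frac{q_y(x)}{q_y(x)+H(x)-H(y)}\in(0,1).\tag{1}$$

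If $\ell>H(x^*)$, the model never concentrates. Suppose instead that $\ell<H(x^*)$ and that $H$ is a generic $C^2$ function lying below $\ell$ on the boundary. Then the model converges to a local maximizer above $\ell$. Such a point $y\neq x^*$ is the limit with positive probability if $\rho<\rho(y)$, and with probability zero if $\rho>\rho(y)$. For diagonal covariance models, this classification assumes diagonal Hessians at the critical points.

Thus the depth of the valleys plays no role, and cooling too slowly relative to learning destroys global convergence. The argument uses the known link between tilted normal laws and Moreau envelopes (Heaton, Wu Fung, and Osher 2024). The new task is to identify the metric of that envelope, which here is generated by the algorithm itself.

Three further results complete the picture.

- The convergence theorem of Zhang and Hu (2017) is false as stated. Theorem 2 gives counterexamples and a valid replacement under their assumptions on $H$.
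- Their concern about ratio bias is justified. With a bounded population, the ratio estimator can be trapped by a quadratic local peak under every schedule that keeps learning and has bounded temperatures (Theorem 1).
- On the smooth class above, $\rho=1$ attains the best rate exponent available to any globally convergent method that samples from normal laws (Theorem 4).

Section 2 describes the algorithm and the effect of the bias. Section 3 contains the convergence analysis, Section 4 gives two examples, and Section 5 concludes.

## 2 SINGLE-SAMPLE SEARCH AND RATIO BIAS

We treat two normal families together. In the *full model*, $\mathcal P$ is the identity map on symmetric matrices. In the *diagonal model*, used by Zhang and Hu (2017), $\mathcal P$ deletes off-diagonal entries. The sufficient statistic is $\Gamma(x)=(x,\mathcal P(xx^T))$. For a moment pair $\eta=(\eta^{(1)},\eta^{(2)})$, write

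$$\operatorname{cov}\eta=\eta^{(2)}-\mathcal P(\eta^{(1)}\eta^{(1)T}).$$

At iteration $k$ the model $f_k$ is normal with mean $\mu_k=\eta_k^{(1)}$ and covariance $\Sigma_k=\operatorname{cov}\eta_k$. The aim of an iteration is to move $\eta_k$ toward the ratio

$$\frac{\int_{\mathbb X}\Gamma\, e^{H/T_k}f_k\,dx}{\int_{\mathbb X}e^{H/T_k}f_k\,dx}.\tag{2}$$

We write $\nu\psi=\int\psi\,d\nu$. The letters $c,C$ denote positive constants that do not depend on $k$. In pathwise arguments they may depend on the sample path.

### 2.1 Algorithm Description

**TS-MARS**

**Step 0:** Choose $T_0>0$ and deterministic sequences $\alpha_k,\beta_k,\lambda_k\in(0,1)$. Choose moment pairs $U_0,\eta_0$ with means in $\mathbb X$ and positive definite covariances.

**Step 1:** Draw $X_k\sim f_k$. Set $w_k=e^{(H(X_k)-H^*)/T_k}$ if $X_k\in\mathbb X$, and $w_k=0$ otherwise.

**Step 2:** Set $U_{k+1}=U_k+\beta_kw_k(\Gamma(X_k)-U_k)$.

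**Step 3:** Set $\eta_{k+1}=\eta_k+\alpha_k(U_{k+1}-\eta_k)$.

**Step 4:** Set $T_{k+1}=(1-\lambda_k)T_k$, increase $k$, and return to Step 1.

The original description does not discuss infeasible candidates. Giving them weight zero agrees with the target (2).

All updates are convex combinations, so $U_k$ and $\eta_k$ are bounded and $\mu_k\in\mathbb X$. Expanding the square shows that $\operatorname{cov}$ is concave in the positive semidefinite order. With $V_k=\operatorname{cov}U_k$ and $a_k=\prod_{j<k}(1-\alpha_j)$, this gives

$$V_k\succeq\prod_{j<k}(1-\beta_jw_j)V_0,\qquad \Sigma_{k+1}\succeq(1-\alpha_k)\Sigma_k+\alpha_kV_{k+1},\qquad \Sigma_k\succeq a_k\Sigma_0.\tag{3}$$

We say that the search *converges to $y$* if $\eta_k\to\Gamma(y)$, and that it *freezes* if $\eta_k$ converges and $\lim\Sigma_k$ is positive definite. When $\sum\alpha_k=\infty$, it freezes on every path with $\sum\beta_kw_k<\infty$. Indeed, $U_k$ then converges, its limiting covariance is positive definite by (3), and $\eta_k$ has the same limit.

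### 2.2 The Effect of Ratio Bias

The direct alternative to Step 2 is to draw $N_k$ independent candidates $X^i$ from $f_k$, weight them as in Step 1, and estimate (2) by

$$U_{k+1}=\sum_i w^i\Gamma(X^i)\Big/\sum_iw^i.\tag{4}$$

If all candidates are infeasible, put $U_{k+1}=\eta_k$.

**Theorem 1** *Suppose that $H=H(y)-q_y$ near an interior point $y\ne x^*$, where $h_y=\mathcal Ph_y$ is positive definite. Use (4) with $2\le N_k\le N<\infty$. For all gains with $\sum\alpha_k=\infty$ and all temperatures $T_k\in(0,T_0]$, the search fails to converge to $x^*$ with positive probability.*

*Proof.* Let the formula for $H$ hold on the ball of radius $2r$ about $y$. This ball does not contain $x^*$. The quantity $Q_k=f_kq_y$ is an affine function of $\eta_k$. Suppose $Q_k\le\varepsilon$ with $\varepsilon$ small. Then $|\mu_k-y|\le r$ and $\sigma^2:=\|\Sigma_k\|\le C\varepsilon$. Except with conditional probability $Ce^{-c/\sigma^2}$, all candidates lie in the ball.

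On that event, write $q^i=q_y(X^i)$ and consider the average of the $q^i$ with weights proportional to $e^{-tq^i}$. Its derivative in $t$ is minus the weighted variance. For $t\le1/T_0$ the normalized weights are bounded below, so this variance is at least $c(q^1-q^2)^2$. The weighted average at $t=1/T_k$ is therefore at most $N_k^{-1}\sum_iq^i-c(q^1-q^2)^2$.

Conditionally on the past, $E(q^1-q^2)^2\ge\operatorname{tr}[(h_y\Sigma_k)^2]\ge c\sigma^4$. Bounding the contribution of the exceptional event by Cauchy–Schwarz gives

$$E[Q_{k+1}\mid\text{past}]\le Q_k+\alpha_k\big(-c\sigma^4+Ce^{-c/\sigma^2}\big)\le Q_k$$

when $\varepsilon$ is small enough.

Choose $n$ with $a_nQ_0\le\varepsilon/4$. With positive probability, all candidates of the first $n$ iterations satisfy $q_y\le\varepsilon/4$, and then $Q_n\le\varepsilon/2$. Apply the maximal inequality to the nonnegative supermartingale obtained by stopping when $Q_k>\varepsilon$. With conditional probability at least $1/2$, we have $Q_k\le\varepsilon$ for all $k\ge n$. □

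## 3 GLOBAL CONVERGENCE OF TS-MARS

Let $\mathfrak F_k=\sigma(X_0,\dots,X_{k-1})$. Conditions A1 and A2 below are the assumptions on $H$ made by Zhang and Hu (2017). Conditions B1–B3 are used for the sharp results.

**Assumptions:**

**A1.** The set $\{H\ge v\}$ has positive volume for every $v<H(x^*)$.

**A2.** For every $r>0$, $\sup\{H(x):|x-x^*|\ge r\}<H(x^*)$.

**A3.** $\sum\alpha_k=\infty$, $\sum\beta_k^2<\infty$, and $T_k\to0$.

**B1.** A3 holds, $\alpha_k=O(1/k)$, and

$$\beta_k=k^{-b+o(1)},\qquad T_k\log k\to\tau,\qquad\lambda_k/\alpha_k\to\rho,$$

where $b\in(1/2,1)$, $\tau\in(0,\infty)$ and $\rho\in(0,\infty]$. We set $\ell=H^*-(1-b)\tau$.

**B2.** $H$ is $C^2$, and $H<\ell$ on $\partial\mathbb X$. Its critical points in $\{H\ge\ell\}$ are nondegenerate and have distinct values, none equal to $\ell$.

**B3.** At each of these critical points, $h_y=-\nabla^2H(y)$ satisfies $\mathcal Ph_y=h_y$.

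B3 is automatic for the full model, in one dimension, and for additively separable $H$. A typical schedule in B1 has $T_k=\tau/\log(k+2)$ and $\alpha_k\sim1/(\rho k\log k)$. Under B1, for every fixed $v$,

$$\beta_ke^{(v-H^*)/T_k}=k^{-1+(v-\ell)/\tau+o(1)},\qquad a_k=(\log k)^{-1/\rho+o(1)}.\tag{5}$$

We repeatedly use an elementary averaging fact. Suppose $x_{k+1}=(1-\gamma_k)x_k+\gamma_ky_k+\xi_k$, where $\gamma_k\in[0,1]$ and the tails $r_k=\sum_{j\ge k}\xi_j$ exist. Then

$$x_{k+1}+r_{k+1}=(1-\gamma_k)(x_k+r_k)+\gamma_k(y_k+r_k).\tag{6}$$

If also $\sum\gamma_k=\infty$, then $\liminf y_k\le\liminf x_k\le\limsup x_k\le\limsup y_k$.

### 3.1 Objectives Without Smoothness

**Theorem 2** *Assume A3.*

*(a) The search freezes w.p.1 if $\sum\beta_ke^{(H(x^*)-H^*)/T_k}<\infty$. It also freezes w.p.1 if $H(x)\le H(x^*)-c|x-x^*|^2$ on $\mathbb X$ and $\sum\beta_k(T_k/a_k)^{d/2}<\infty$.*

*(b) Assume A1 and A2. If $T_k/a_k\to0$ and $\sum\beta_ke^{(v-H^*)/T_k}=\infty$ for some $v<H(x^*)$, then the search converges to $x^*$ w.p.1.*

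*Proof.* (a) In the first case, $w_k\le e^{(H(x^*)-H^*)/T_k}$. In the second, (3) gives $f_k\le Ca_k^{-d/2}$, and hence $Ew_k\le C(T_k/a_k)^{d/2}$. In both cases $\sum\beta_kw_k<\infty$ w.p.1.

(b) By (3), $f_k\ge ce^{-C/a_k}=e^{-o(1)/T_k}$ on $\mathbb X$. By A1, for each $v'<H(x^*)$ we eventually have $E[w_k\mid\mathfrak F_k]\ge e^{(v'-H^*)/T_k}$. Together with A2, this shows that the ratio (2) tends to $\Gamma(x^*)$, as in Lemma 2 of Zhang and Hu (2017). It also shows that the gains $\beta_kE[w_k\mid\mathfrak F_k]$ have infinite sum.

Step 2 averages (2) with these gains, up to martingale differences of size $O(\beta_k)$, whose sum converges w.p.1. By (6), $U_k\to\Gamma(x^*)$, and then $\eta_k\to\Gamma(x^*)$. □

The effective gain in Step 2 is thus $\beta_kE[w_k\mid\mathfrak F_k]$, which can be much smaller than $\beta_k$. The tracking argument in Lemma 3 of Zhang and Hu (2017) holds the temperature at a positive value and misses this effect.

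### 3.2 The Threshold for Smooth Objectives

In Lemmas 1–6 we assume B1, B2, $\ell<H(x^*)$ and $\rho\le1$.

We first remove the boundary. Choose $\ell_1,\ell_0$ with $\max_{\partial\mathbb X}H<\ell_1<\ell_0<\ell$. Let $\chi$ be smooth and nondecreasing, constant below $\ell_1$, and equal to the identity above $\ell_0$. Extend $F=\chi\circ H$ to $\mathbb R^d$ by that constant. Then $F$ is $C^2$ and $K=\sup\|\nabla^2F\|$ is finite. We have $F=H$ on $\{H\ge\ell_0\}$ and $F\le\ell_0$ elsewhere.

Define a probability density and a gain by

$$\varphi_k\propto e^{F/T_k}f_k\ \text{ on }\mathbb R^d,\qquad \gamma_k=\beta_k\int e^{(F-H^*)/T_k}f_k\,dx\in(0,1).$$

Outside $\mathbb X$, the function $F$ takes its minimum value, so $\varphi_k\le f_k$ there. Hence each moment of $\varphi_k$ is bounded in $k$.

It is useful to regard the recursions as acting on measures. Let $\nu_0,\pi_0$ be the normal laws with moment pairs $U_0,\eta_0$, and put

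$$\nu_{k+1}=(1-\beta_kw_k)\nu_k+\beta_kw_k\delta_{X_k},\qquad\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\nu_{k+1}.$$

Then $U_k=\nu_k\Gamma$ and $\eta_k=\pi_k\Gamma$. Our first lemma controls the sampling noise.

**Lemma 1** *There is $\delta>0$ such that, for each measurable $\psi$ with $|\psi(x)|\le C(1+|x|^2)$, the following hold w.p.1.*

*(a) We have $\nu_{k+1}\psi=(1-\gamma_k)\nu_k\psi+\gamma_k\varphi_k\psi+\xi_k$, with tails $r_k=\sum_{j\ge k}\xi_j=O(k^{-\delta})$. Also, $\sum(\beta_kw_k-\gamma_k)$ converges.*

*(b) If $f_k$ converges weakly to $\delta_y$ with $H(y)>\ell$, then $\nu_{k+1}\psi-\varphi_k\psi=o(T_k)$.*

*Proof.* (a) The increment $\beta_kw_k(\psi(X_k)-\nu_k\psi)$ is bounded by a deterministic multiple of $\beta_k$. Its conditional mean differs from $\gamma_k(\varphi_k\psi-\nu_k\psi)$ by at most $C\beta_ke^{(\ell_0-H^*)/T_k}$.

Take $0<\delta<\min\{b-1/2,(\ell-\ell_0)/\tau\}$. By (5) and martingale convergence, $\sum k^\delta\xi_k$ converges. Summation by parts gives the tail bound. The same argument applies to $\beta_kw_k-\gamma_k$.

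(b) Fix $v\in(\ell,H(y))$. Since $f_k(F>v)\to1$, (5) gives $\gamma_k\ge k^{-1+\varepsilon}$ eventually, for some $\varepsilon\in(0,1)$.

The quantities $\|\Sigma_k^{-1}\|$ and $1/T_k$ are at most $k^{o(1)}$. The increments of $(\mu_k,\Sigma_k,1/T_k)$ are at most $k^{-1+o(1)}$. Interpolate these parameters linearly between consecutive iterations. The derivative of the unnormalized log density is at most $k^{-1+o(1)}(1+|x|^2)$ in absolute value, and the interpolated tilted laws have bounded fourth moments. Differentiating their expectations gives

$$|\varphi_{k+1}\psi-\varphi_k\psi|\le k^{-1+o(1)}.$$

Now unroll (6) over the last $\lfloor k^{1-\varepsilon/2}\rfloor$ iterations. We obtain

$$|\nu_{k+1}\psi-\varphi_k\psi|\le Ce^{-ck^{\varepsilon/2}}+k^{-\varepsilon/2+o(1)}+Ck^{-\delta}=o(T_k).\qquad\square$$

We apply Lemma 1 to only countably many functions, and work on the event of probability one where all these applications hold.

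**Lemma 2** *W.p.1, $\sum\gamma_k=\sum\beta_kw_k=\infty$, and $\pi_k(F\le v)\to0$ for every $v<\ell$.*

*Proof.* By Lemma 1(a), the two series converge or diverge together. If they converge, the search freezes, so $f_k\ge c$ on $\mathbb X$. For $v\in(\ell,H(x^*))$ we then have $\gamma_k\ge c\beta_ke^{(v-H^*)/T_k}$. By (5) this is not summable, a contradiction.

For $v\in(\ell_0,\ell)$, (5) shows that $\sum\beta_kw_k\mathbf 1\{F(X_k)\le v\}<\infty$. Applying (6) with gains $\beta_kw_k$ gives $\nu_k(F\le v)\to0$. The claim for $\pi_k$ follows by averaging again. □

We next bound how much variance the tilt can remove. Let $W_k=\operatorname{cov}(\varphi_k\Gamma)$. Integration by parts shows that the Fisher information matrix of $\varphi_k$ under translations is $\Sigma_k^{-1}-\varphi_k(\nabla^2F)/T_k$. The Cramér–Rao inequality, applied coordinatewise for the diagonal model, gives

$$T_kW_k^{-1}\preceq T_k\Sigma_k^{-1}-\mathcal P\varphi_k(\nabla^2F).\tag{7}$$

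**Lemma 3** *W.p.1 there is $s>0$ such that $\Sigma_k\succeq sT_kI$ for all $k$.*

*Proof.* By (7), for any $s>0$,

$$\Sigma_k\succeq sT_kI\quad\Longrightarrow\quad W_k\succeq\frac{sT_k}{1+Ks}I.\tag{8}$$

In particular, (3) and (5) give $W_k\succeq k^{-o(1)}I$.

Let $r_k$ be the tail in Lemma 1(a) for $\Gamma$. Let $u_k$ and $\sigma_k$ be the least eigenvalues of $\operatorname{cov}(U_k+r_k)$ and $\Sigma_k$. By (6) and concavity of $\operatorname{cov}$, there is $B<\infty$ such that $|u_k-\lambda_{\min}(V_k)|\le Bk^{-\delta}$ and

$$\begin{aligned}u_{k+1}&\ge(1-\gamma_k)u_k+\gamma_k\big(\lambda_{\min}(W_k)-Bk^{-\delta}\big),\\ \sigma_{k+1}&\ge(1-\alpha_k)\sigma_k+\alpha_k\big(u_{k+1}-Bk^{-\delta}\big).\end{aligned}\tag{9}$$

We claim that $u_n\ge n^{-\delta/2}$ infinitely often. If $\sum_{j=k}^{2k-1}\gamma_j$ is bounded away from zero along a subsequence, then (9) and $u_k\ge-Bk^{-\delta}$ give $u_{2k}\ge k^{-o(1)}$ along it. Otherwise $\sum_{j<k}\gamma_j=o(\log k)$. Lemma 1(a) and (3) then give $V_k\succeq k^{-o(1)}I$. The claim follows in both cases.

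Choose such an $n$ and put $s=n^{-\delta/2}$. If $n$ is large, then $T_n\le1$, $\sigma_n\ge s$ and $Ks\le\rho/8$. Moreover, for all $k\ge n$,

$$Bk^{-\delta}\le\rho sT_k/8,\qquad\lambda_k\ge\rho\alpha_k/2.$$

We show by induction that $\sigma_k\ge sT_k$ and $u_k\ge(1-\rho/4)sT_k$ for $k\ge n$. Both hold at $n$. If they hold at $k$, then (8) and (9) give $u_{k+1}\ge(1-\rho/4)sT_k$, and therefore

$$\sigma_{k+1}\ge sT_k(1-3\rho\alpha_k/8)\ge sT_{k+1}.$$

Decreasing $s$ covers the indices $k<n$. □

The limit of the search is governed by the penalty and envelope

$$p_k(x)=\tfrac12T_k(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k),\qquad M_k=\max_{x\in\mathbb R^d}\{F(x)-p_k(x)\}.$$

**Lemma 4** *W.p.1 there is a critical point $y$ with $H(y)>\ell$ such that $\pi_k$ converges weakly to $\delta_y$, the search converges to $y$, and $\liminf M_k\le H(y)$.*

*Proof.* Put $D_k=M_k-F+p_k\ge0$, so that $\varphi_k\propto e^{-D_k/T_k}$. By Lemma 3, the Hessians of $D_k$ and $p_k$ have norm at most $K'=K+1/s$. Since $\min D_k=0$, we have $\int e^{-D_k/T_k}\ge cT_k^{d/2}$.

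Also, $M_k\ge F(\mu_k)$ and $\Sigma_k$ is bounded, so $D_k(x)\ge\max\{0,cT_k|x-\mu_k|^2-C\}$. Hence $\int e^{-D_k/(2T_k)}\le CT_k^{-d/2}$. Jensen's inequality yields

$$\varphi_kD_k\le2T_k\log\varphi_k\big(e^{D_k/(2T_k)}\big)=O\big(T_k\log(1/T_k)\big).\tag{10}$$

A nonnegative function $g$ on $\mathbb R^d$ with Hessian bounded by $K'$ satisfies $|\nabla g|^2\le2K'g$. Applying this to $D_k$ and $p_k$ gives $|\nabla F|^2\le4K'(D_k+p_k)$. Therefore

$$\psi:=F-\frac{|\nabla F|^2}{4K'}\ge M_k-2D_k.$$

Because $\pi_k\Gamma=\eta_k$, we have $\pi_kp_k=dT_k/2$. Writing $v_k=\pi_kF$, we obtain

$$\varphi_kF\ge\varphi_k\psi\ge M_k-O\big(T_k\log(1/T_k)\big),\qquad M_k\ge v_k-dT_k/2.\tag{11}$$

We now show that $v_k$ converges. Let $r_k$ be the tail for $F$, and put $u_k=\nu_kF+r_k$. Then

$$\begin{aligned}u_{k+1}-v_k&=(1-\gamma_k)(u_k-v_k)+\gamma_k(\varphi_kF+r_k-v_k),\\u_{k+1}-v_{k+1}&=(1-\alpha_k)(u_{k+1}-v_k)+\alpha_kr_{k+1}.\end{aligned}$$

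For large $k$, (11), Lemma 1(a) and $\rho\le1$ give

$$\varphi_kF+r_k-v_k\ge-\sqrt{T_k},\qquad|r_{k+1}|\le\tfrac14\sqrt{T_k},\qquad\sqrt{T_{k+1}}\ge(1-\tfrac34\alpha_k)\sqrt{T_k}.$$

By induction, there is $B\ge1$ such that $u_k-v_k$ and $u_{k+1}-v_k$ are both at least $-B\sqrt{T_k}$ for large $k$. Thus $v_{k+1}-v_k\ge-C\alpha_k\sqrt{T_k}$. These errors are summable, since $\rho>0$ implies $\alpha_k\sqrt{T_k}\le C(\sqrt{T_k}-\sqrt{T_{k+1}})$. The bounded sequence $v_k$ therefore has a limit $v_\infty$.

By Lemma 2 and (6), asymptotic bounds on integrals against $\varphi_k$ pass to $\nu_k$ and then to $\pi_k$. We use this three times.

- By (11), $\liminf\pi_k\psi\ge v_\infty$. Hence $\pi_k|\nabla F|^2\to0$.
- By (11), $v_\infty\ge\liminf M_k$.
- Since $F\ge M_k-D_k$, (10) and (11) give $\varphi_k(F\le v)\to0$ for rational $v<v_\infty$. The same holds for $\pi_k$, so $\pi_k|F-v_\infty|\to0$.

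Lemma 2 gives $v_\infty\ge\ell$. The continuous function $|F-v_\infty|+|\nabla F|^2$ is therefore a positive constant outside $\mathbb X$, and its $\pi_k$-integral tends to zero. It must have a zero. By B2 this zero $y$ is unique, and $H(y)=v_\infty>\ell$. Thus $\pi_k$ converges weakly to $\delta_y$. The moments converge too, because outside $\mathbb X$ the measure $\pi_k$ consists of vanishing multiples of $\nu_0$ and $\pi_0$. □

The next lemma improves Lemma 3 to the exact constant.

**Lemma 5** *Let $y$ be the limit in Lemma 4. W.p.1, for every vector $e$,*

$$\limsup_{k\to\infty}T_k\,e^T\Sigma_k^{-1}e\le\frac{1-\rho}{\rho}\max\{0,e^T(\mathcal Ph_y)e\}.$$

*Proof.* Take $|e|=1$ and fix $q>\max\{0,e^T(\mathcal Ph_y)e\}$. On positive definite matrices, the function

$$\varsigma(A)=\frac1{e^TA^{-1}e}=\min\{u^TAu:u^Te=1\}$$

is increasing, concave and positively homogeneous. Put $s_k=\varsigma(\Sigma_k)/T_k$, which is bounded away from zero by Lemma 3. Let $g(x)=\|\nabla^2F(x)-\nabla^2F(y)\|$. By (7),

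$$\frac{\varsigma(W_k)}{T_k}\ge\frac1{1/s_k+q+\varphi_kg}\ge\frac{s_k}{1+qs_k}-\frac{\varphi_kg}{q^2}.$$

Lemma 1(b) and (8) give $V_{k+1}\succeq(1-o(1))W_k$ and $\varphi_kg=\nu_{k+1}g+o(1)$. Applying $\varsigma$ to the middle inequality in (3) yields

$$(1-\lambda_k)s_{k+1}\ge(1-\alpha_k)s_k+\alpha_k\left[\frac{s_k}{1+qs_k}-\frac{\nu_{k+1}g}{q^2}-o(1)\right].$$

Set $z_k=s_k+\pi_kg/q^2$. Adding the recursion for $\pi_kg/q^2$ cancels the term containing $\nu_{k+1}g$. By Lemma 4, $\pi_kg\to0$. Since $z_k$ is bounded away from zero and $\lambda_k\sim\rho\alpha_k$, we obtain

$$\frac{z_{k+1}}{z_k}\ge1+\alpha_k\left[\rho-\frac{qz_k}{1+qz_k}-o(1)\right].$$

Fix $z>0$ with $qz/(1+qz)<\rho$. For large $k$, the right side is at least $1+c\alpha_k$ whenever $z_k\le z$, and is always at least $1-2\alpha_k$. Since $\sum\alpha_k=\infty$ and $\alpha_k\to0$, it follows that $\liminf z_k\ge z$. Hence $\limsup1/s_k\le q(1-\rho)/\rho$. Now decrease $q$ to its lower bound. □

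For the converse, we show that this constant is attained with positive probability. We use the convention $\rho(x^*)=1$.

**Lemma 6** *Let $y$ be a local maximizer with $H(y)>\ell$, $\mathcal Ph_y=h_y$ and $\rho<\rho(y)$. From every initialization, the search converges to $y$ with positive probability.*

*Proof.* Use affine coordinates in which $y=0$ and $h_y=I$. For the diagonal model, the linear part of this substitution is diagonal. The recursions keep their form in either case. Define

$$z_k=(m_k,R_k)=\left(\frac{\eta_k^{(1)}}{\sqrt{T_k}},\frac{\eta_k^{(2)}}{T_k}\right),\qquad s_*=\frac\rho{1-\rho},\qquad z_*=(0,s_*I).$$

Use the norm $\max\{|m|,\|R\|\}$. Let $\mathcal N$ be a small closed ball about $z_*$, and let $\bar z_k=(\bar m_k,\bar R_k)$ be the radial projection of $z_k$ onto $\mathcal N$.

Consider an auxiliary process with the same Steps 2–4, in which $X_k$ is normal with mean $\sqrt{T_k}\,\bar m_k$ and covariance $T_k\operatorname{cov}\bar z_k$. Its sampling laws tend to $\delta_0$. Their parameters are bounded and have increments at most $k^{-1+o(1)}$, and their inverse covariances are at most $k^{o(1)}$. These are the properties of the sampling laws used in Lemma 1, which therefore applies to this process.

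We compute its tilted moments. By (1) and $\rho<\rho(y)$, there is $s'>s_*$ such that

$$F(x)-F(0)\le\frac{|x|^2}{2s'}\qquad\text{for all }x\in\mathbb R^d.\tag{12}$$

For $z=(m,R)\in\mathcal N$ and $S=\operatorname{cov}z$, the tilted density of $u=x/\sqrt T$ is proportional to

$$\exp\left\{\frac{F(\sqrt T\,u)-F(0)}T-\frac12(u-m)^TS^{-1}(u-m)\right\}.$$

If $\mathcal N$ is small, (12) bounds this by $Ce^{-c|u|^2}$, uniformly in $z$ and $T$. The first term in the exponent tends to $-|u|^2/2$ as $T\to0$. By dominated convergence, the moment pair of $u$ tends, uniformly on $\mathcal N$, to

$$G_1(z)=(I+S)^{-1}m,\qquad G_2(z)=S(I+S)^{-1}+\mathcal P\big(G_1(z)G_1(z)^T\big).$$

Lemma 1(b) and Steps 3–4 now give

$$\begin{aligned}m_{k+1}&=(1-\alpha_k')m_k+\alpha_k'\left[\frac{G_1(\bar z_k)}{1-\rho/2}+o(1)\right],\\R_{k+1}&=(1-\alpha_k'')R_k+\alpha_k''\left[\frac{G_2(\bar z_k)}{1-\rho}+o(1)\right],\end{aligned}$$

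where $\alpha_k'\sim(1-\rho/2)\alpha_k$ and $\alpha_k''\sim(1-\rho)\alpha_k$.

The map $G=(G_1/(1-\rho/2),\,G_2/(1-\rho))$ fixes $z_*$. Its derivative there multiplies the first component by $(1-\rho)/(1-\rho/2)$ and the second by $1-\rho$. Thus, for small $\mathcal N$, there is $\kappa<1$ with $\|G(z)-z_*\|\le\kappa\|z-z_*\|$ on $\mathcal N$. Averaging shows that $L=\limsup\|z_k-z_*\|$ is finite and satisfies $L\le\kappa L$. Hence $z_k\to z_*$ w.p.1 in the auxiliary process.

For some deterministic $n$, that process therefore has positive probability of staying in $\mathcal N$ at all times $k\ge n$. In both processes, the state at time $n$ is the same function of $(X_0,\dots,X_{n-1})$, and this vector has an everywhere positive density. From time $n$ onward, their transition laws agree until $z_k$ leaves $\mathcal N$. So TS-MARS also stays in $\mathcal N$ from time $n$ onward with positive probability. On that event $\eta_k\to\Gamma(y)$. □

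We can now prove the main theorem. Let $\rho^*$ be the largest value of $\rho(y)$ over local maximizers $y\ne x^*$ with $H(y)>\ell$, and let $\rho^*=0$ if there are none. Under B2 there are finitely many such points, so $\rho^*<1$.

**Theorem 3** *Assume B1 and B2. For every initialization, the following hold.*

*(a) If $\ell>H(x^*)$, the search freezes w.p.1.*

*(b) If $\ell<H(x^*)$ and $\rho\ge1$, the search converges to $x^*$ w.p.1.*

*(c) Suppose $\ell<H(x^*)$, $\rho<1$, and B3 holds. Then w.p.1 the search converges to a local maximizer $y$ with $H(y)>\ell$ and $\rho\le\rho(y)$. Every local maximizer with $H(y)>\ell$ and $\rho<\rho(y)$ is the limit with positive probability.*

*Consequently, when $\ell<H(x^*)$ and B3 holds, almost sure global convergence holds for $\rho>\rho^*$ and fails for $\rho<\rho^*$.*

*Proof.* Part (a), and part (b) for $\rho>1$, follow from (5) and Theorem 2. Here A1 and A2 hold by continuity of $H$ and uniqueness of $x^*$.

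Let $\ell<H(x^*)$ and $\rho\le1$, and let $y$ be the limit in Lemma 4. Suppose $H(x)>H(y)$. Then $M_k\ge H(x)-p_k(x)$. Since $\mu_k\to y$ and $T_k\Sigma_k^{-1}$ is bounded, Lemmas 4 and 5 give

$$H(x)-H(y)\le\frac{1-\rho}{2\rho}\max\{0,(x-y)^T(\mathcal Ph_y)(x-y)\}.\tag{13}$$

For $\rho=1$ no such $x$ can exist, which proves (b).

Now assume B3. If $h_y$ had a negative eigenvalue, a small displacement along its eigenvector would contradict (13). Thus $y$ is a local maximizer, and (13) says that $\rho\le\rho(y)$. Lemma 6 completes (c). □

Let $\mathcal H$ denote the class of objectives satisfying B2 with $\ell<H(x^*)<H^*$.

**Corollary 1** *Under B1, for either model, the search converges to $x^*$ w.p.1 for every $H\in\mathcal H$ if and only if $\rho\ge1$.*

*Proof.* Sufficiency is Theorem 3(b). For necessity, place two disjoint smooth radial bumps on a constant background below $\ell$, with nondegenerate peaks of different heights in $(\ell,H^*)$. They can be chosen so that B2 and B3 hold. As the lower bump, centered at $y$, is narrowed, $\rho(y)\to1$ by (1). Apply Theorem 3(c). □

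### 3.3 Rate of Convergence

We measure the error of a normal model by $E_k=|\mu_k-x^*|^2+\operatorname{tr}\Sigma_k$. This is the conditional mean squared distance of the next candidate from $x^*$.

**Theorem 4**

*(a) Assume B1 and $H\in\mathcal H$. W.p.1, TS-MARS satisfies $E_k\ge(\log k)^{-\min\{1,1/\rho\}+o(1)}$. If $\rho=1$, then $E_k=(\log k)^{-1+o(1)}$ w.p.1.*

*(b) Consider any algorithm whose $k$th evaluation point is drawn from a normal law chosen using earlier observations and independent randomness. If $E_k\to0$ w.p.1 for every $H\in\mathcal H$, then $\limsup E_k\log k>0$ w.p.1 for every $H\in\mathcal H$.*

*Proof.* (a) The lower bound follows from (3), (5) and Lemma 3.

Let $\rho=1$. Lemma 5 gives $T_k\Sigma_k^{-1}\to0$, so $p_k(x^*)=o(1)E_k$. Since $F\ge M_k-D_k$ and $M_k\ge F(x^*)-p_k(x^*)$, (10) gives

$$F(x^*)-\varphi_kF\le o(1)E_k+CT_k\log(1/T_k).$$

On $\mathbb X$, nondegeneracy and compactness give $|x-x^*|^2\le C(F(x^*)-F(x))$. Outside $\mathbb X$, we eventually have $\varphi_k\le2e^{-(\ell-\ell_0)/T_k}f_k$. The displayed bound therefore holds also for $\varphi_k|x-x^*|^2$, with a different constant.

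Since $E_k=\pi_k|x-x^*|^2$, Lemma 1(b) yields

$$E_{k+1}\le\big(1-(1-o(1))\alpha_k\big)E_k+C\alpha_kT_k\log(1/T_k).$$

For fixed $\varepsilon\in(0,1)$, the sequence $t_k=E_k/T_k^{1-\varepsilon}$ thus satisfies $t_{k+1}\le(1-(\varepsilon-o(1))\alpha_k)t_k+o(\alpha_k)$. Hence $t_k\to0$, which proves the upper bound.

(b) Suppose that $E_k\log k\to0$ with positive probability for some $H\in\mathcal H$. Fix a closed ball in the interior of $\mathbb X$ on which $H<\ell$. On this event, the conditional probability of sampling the ball at step $k$ is eventually at most $Ce^{-c/E_k}$, which is summable. By the conditional Borel–Cantelli lemma, the ball is sampled only finitely often. Some smaller ball with rational center and radius therefore has positive probability of never being sampled.

Modify $H$ inside that smaller ball. First make it constant and below $\ell$ near the center, keeping it below $\ell$ throughout the ball. Then add a radial bump with a nondegenerate peak of height in $(H(x^*),H^*)$. The new objective belongs to $\mathcal H$ and has a different maximizer. Using the same randomness, the runs on the two objectives coincide with positive probability, a contradiction. □

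In particular, within B1 the ordering $\alpha_k=o(\lambda_k)$ prescribed by Zhang and Hu (2017) gives $E_k\ge(\log k)^{-o(1)}$. Putting learning and cooling on the same time scale retains global convergence on $\mathcal H$ and attains the optimal exponent.

## 4 EXAMPLES

**1. Weighted sphere.** Take the first test function of Zhang and Hu (2017),

$$H(x)=-1-\sum_{i=1}^d i(x_i-1)^2\quad\text{on }[-10,10]^d.$$

Use the decay exponents of their experiments:

$$\alpha_k=(k+2)^{-0.8},\qquad\lambda_k=(k+2)^{-0.79},\qquad\beta_k=(k+2)^{-0.51}.$$

All the hypotheses of their convergence theorem hold. However, $T_k/a_k\le Ce^{-ck^{0.21}}$. By Theorem 2(a), the search freezes w.p.1 for every valid $H^*$, including the exact optimal value. When $H^*>H(x^*)$, this conclusion does not use the form of the sampling law, so it also applies to normal models truncated to the box.

This does not conflict with their plots, which show the best value found. A frozen model continues to sample the whole box.

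**2. A double peak.** Let $H(x)=-3x^4+16x^3-18x^2$ on $[-10,10]$. Its critical points are $0,1,3$, with values $0,-5,27$, and its largest boundary value is $-15800$. At the local maximizer $y=0$ we have $q_y(x)=18x^2$. Hence

$$\rho(0)=\inf_{H(x)>0}\frac{18}{16x-3x^2}=\frac{27}{32}.$$

Under B1, Theorem 3 gives the following outcomes.

| Level $\ell$ | Ratio $\rho$ | Outcome |
|---|---|---|
| $\ell>27$ | any | freezes w.p.1 |
| $0<\ell<27$ | any | converges to $3$ w.p.1 |
| $-15800<\ell<0$, $\ell\ne-5$ | $\rho>27/32$ | converges to $3$ w.p.1 |
| $-15800<\ell<0$, $\ell\ne-5$ | $\rho<27/32$ | converges to $0$ or $3$, each with positive probability |

The infimum is attained at $x=8/3$. The threshold is therefore set by a point that is neither the global maximizer nor the bottom of the valley.

## 5 CONCLUSIONS

A normal model can converge globally from one of its own samples per iteration, on problems where the ratio estimator with a bounded population cannot. Under B1–B3, two quantities decide whether it does. The level $\ell$ determines which peaks can receive infinite total weight. The ratio $\rho$, compared with the constants (1), determines which of those peaks can hold the model.

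Our classification does not cover the equality $\rho=\rho^*$, the regime $\rho=0$, or objectives that reach $\ell$ on the boundary. For diagonal models with nondiagonal Hessians, we have proved convergence for $\rho\ge1$ but have not identified the threshold of an individual objective.

## REFERENCES

Costa, A., O. D. Jones, and D. Kroese. 2007. "Convergence Properties of the Cross-Entropy Method for Discrete Optimization". *Operations Research Letters* 35:573–580.

Hajek, B. 1988. "Cooling Schedules for Optimal Annealing". *Mathematics of Operations Research* 13:311–329.

Heaton, H., S. Wu Fung, and S. Osher. 2024. "Global Solutions to Nonconvex Problems by Evolution of Hamilton-Jacobi PDEs". *Communications on Applied Mathematics and Computation* 6:790–810.

Holley, R. A., S. Kusuoka, and D. W. Stroock. 1989. "Asymptotics of the Spectral Gap with Applications to the Theory of Simulated Annealing". *Journal of Functional Analysis* 83:333–347.

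Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55:549–568.

Hu, J., and P. Hu. 2011. "Annealing Adaptive Search, Cross-Entropy, and Stochastic Approximation in Global Optimization". *Naval Research Logistics* 58:457–477.

Hu, J., E. Zhou, and Q. Fan. 2014. "Model-Based Annealing Random Search with Stochastic Averaging". *ACM Transactions on Modeling and Computer Simulation* 24(4).

Joseph, A. G., and S. Bhatnagar. 2016. "A Randomized Algorithm for Continuous Optimization". In *Proceedings of the 2016 Winter Simulation Conference*, 907–918. IEEE.

Lamberton, D., G. Pagès, and P. Tarrès. 2004. "When Can the Two-Armed Bandit Algorithm Be Trusted?" *Annals of Applied Probability* 14:1424–1454.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. New York: Springer.

Zhang, Q., and J. Hu. 2017. "A Two-Time-Scale Adaptive Search Algorithm for Global Optimization". In *Proceedings of the 2017 Winter Simulation Conference*. IEEE.

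Zhang, Q., and J. Hu. 2019. "Simulation Optimization Using Multi-Time-Scale Adaptive Random Search". *Asia-Pacific Journal of Operational Research* 36(6).

Zhou, E., and S. Bhatnagar. 2018. "Gradient-Based Adaptive Stochastic Search for Simulation Optimization over Continuous Space". *INFORMS Journal on Computing* 30:154–167.
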